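\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\Alg}{\mathtt{Alg}}
\newcommand{\ClipSMT}{\textnormal{\texttt{ClipSMT}}}
\newcommand{\SteerMT}{\textnormal{\texttt{SteerMT}}}
\newcommand{\Steer}{\textnormal{\texttt{Steer}}}

\begin{document}

\title{Beating the Neyman Allocation:\\ Optimal Confidence Intervals for the\\ Adaptive Horvitz--Thompson Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
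Adaptive designs for the Horvitz--Thompson estimator of the Average Treatment Effect (ATE) are measured against the oracle Neyman allocation, whose variance no design can improve on.
We ask whether this oracle also gives the shortest confidence intervals, and show that it does not.
Keeping the estimator unchanged and the allocations inside the usual clipping range $[\frac12t^{-\alpha},1-\frac12t^{-\alpha}]$, we construct a design under which the estimator is asymptotically normal with the semiparametrically efficient variance, which is strictly smaller than the oracle's.
We then determine the optimal interval at error probability $T^{-\gamma}$, including its leading constant, whenever the two mean outcomes are within a factor of $33$ of each other.
There are two phase transitions.
The semiparametric width is attainable exactly when $\gamma\le\alpha/2$, and the Neyman allocation is optimal exactly when $\gamma$ is at least an explicit instance-dependent threshold.
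In between, an optimal design tracks partially centered second moments.
On low-noise instances, the oracle can be beaten even with logarithmic expected Neyman regret.
\end{abstract}

\section{Introduction}

An experimenter who enrolls units one at a time can use earlier outcomes to choose the probability of treating the next unit.
A standard way to analyze such an experiment is the adaptive Horvitz--Thompson (aHT) estimator, which divides each outcome by the conditional probability of the arm that produced it.
This estimator needs no outcome model and is exactly unbiased for the Average Treatment Effect (ATE).

The design problem for aHT has been studied through its variance.
The variance is smallest under the Neyman allocation, which depends on unknown moments, and the Neyman regret of \citet{Dai} measures how far a design falls short of this oracle.
\citet{NRS} showed that tracking the empirical Neyman allocation, clipped to a slowly widening range, has logarithmic regret up to iterated logarithms.
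They motivate this objective by observing that both the mean squared error and the width of confidence intervals scale with the variance.
For the mean squared error this is an identity.
For confidence intervals it raises a question that, to our knowledge, has not been asked:
\begin{quote}
\emph{Among all designs that respect a given clipping sequence, which one gives the shortest confidence interval around the aHT estimate?}
\end{quote}

We show that the answer depends on how the confidence level compares with the clipping sequence.
The error of aHT has two parts.
One is noise in the outcomes, which the experimenter cannot see.
The other is chance imbalance in the assignments, which the experimenter can see.
Under a vanishing clipping sequence, a design can cancel the second part in a vanishing fraction of the rounds, at the risk of a rare large error.
That risk increases the variance, but an interval is unaffected as long as the risk is below its error probability.

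Our algorithm, Steered Moment Tracking (\SteerMT), is built on this observation.
A version that does not know the horizon gives aHT the semiparametrically efficient normal limit (Theorem~\ref{thm:clt}).
At polynomially small error probabilities we obtain an explicit confidence radius, and we prove that no clipped design does better when the mean outcomes are within a factor of $33$ (Theorem~\ref{thm:main}).
We also solve the problem under the constraint that the variance be $O(1/T)$, and show when the oracle can be beaten with logarithmic regret (Theorem~\ref{thm:regret}).

\section{Related Works}

Variance-optimal allocation goes back to \citet{Neyman}.
\citet{Hahn} learn it from a first stage, while \citet{Kato} and \citet{Cook} learn it sequentially and reach the semiparametric bound with the Augmented Inverse Probability Weighted (AIPW) estimator.
\citet{Armstrong} and \citet{LiSL} show that this bound remains the efficiency limit under general adaptive designs.

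For the aHT estimator, \citet{Dai} obtained Neyman regret of order roughly $\sqrt T$ for fixed outcome sequences.
\citet{NRS} obtained a logarithmic rate in the superpopulation model with the \ClipSMT{} algorithm, and \citet{Noarov} later obtained a logarithmic rate for fixed sequences under additional assumptions.
\citet{OPT} and \citet{Sigmoid} moved to AIPW, whose oracle variance is smaller.
Central limit theorems for adaptive weighting estimators under stability conditions appear in \citet{Hadad}, \citet{Sengupta} and \citet{LiZhao}.
Throughout this literature, the best performance sought for aHT is that of the Neyman oracle.

The mechanism we use comes from stochastic control.
A martingale can be concentrated near a target by making its variance large away from the target and small near it \citep{McNamara,GPZ,AZ}.
In particular, the rule of moving fast until the target is hit, and slowly afterwards, appears in Lemma~6 of \citet{GPZ}, and our steering routine adapts it.
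\citet{CEZ} use variance control for bandits with loss-averse preferences.
In those problems the controller knows where the target is.
Here the target is the unknown ATE, so only part of the error can be controlled, and the main task is to determine how much can be gained from that part.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem Setup.}
We use the superpopulation model of \citet{NRS}.
An instance $\nu$ is a pair of distributions $\nu(0),\nu(1)$ on $[0,1]$.
In round $t$, a design $\Alg$ chooses an allocation $\pi_t$ that is measurable with respect to the past $\F_{t-1}$.
It then draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$ and observes a fresh outcome $R_t\sim\nu(A_t)$.
A design may use private randomness and may depend on the horizon $T$, but it does not know $\nu$.
For $\alpha\in(0,1)$, we call it \emph{$\alpha$-clipped} if
\[
\pi_t\in[c_t,1-c_t]\quad\text{for all }t,\qquad c_t=\tfrac12t^{-\alpha}.
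\]
\citet{NRS} recommend $\alpha=1/3$.
Let $\mu_a$, $\sigma_a^2$ and $m_a^2=\sigma_a^2+\mu_a^2$ be the mean, variance and second moment of $\nu(a)$.
The ATE is $\tau=\mu_1-\mu_0$.
All results concern instances with $\sigma_0,\sigma_1>0$, which implies $\mu_0,\mu_1>0$.

\paragraph{The aHT Estimator and the Neyman Regret.}
The estimator is
\[
\hat\tau_T=\frac1T\sum_{t=1}^T\xi_t,\qquad
\xi_t=R_t\Big(\frac{A_t}{\pi_t}-\frac{1-A_t}{1-\pi_t}\Big).
\]
The process $M_t=\sum_{i\le t}(\xi_i-\tau)$ is a martingale with conditional variances $V(\pi_t)$, where
\[
V(\pi)=\frac{m_1^2}{\pi}+\frac{m_0^2}{1-\pi}-\tau^2 .
\]
The Neyman allocation $\pi^\star=m_1/(m_0+m_1)$ minimizes $V$, and we write $V^\star=V(\pi^\star)$.
The Neyman regret is $\Reg_T=\sum_{t\le T}(V(\pi_t)-V^\star)$.
Every design satisfies
\begin{equation}\label{eq:var}
T\operatorname{Var}(\hat\tau_T)=V^\star+\E\Reg_T/T\ \ge\ V^\star .
\end{equation}

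\paragraph{Imbalance and Noise.}
Let $\zeta_t=(A_t-\pi_t)/\sqrt{\pi_t(1-\pi_t)}$ be the standardized assignment.
Then
\begin{equation}\label{eq:split}
\xi_t-\tau=\phi(\pi_t)\zeta_t+U_t,\qquad
U_t=\frac{A_t(R_t-\mu_1)}{\pi_t}-\frac{(1-A_t)(R_t-\mu_0)}{1-\pi_t}.
\end{equation}
The two terms are conditionally uncorrelated, with standard deviations $\phi(\pi_t)$ and $\psi(\pi_t)$, where
\[
\phi(\pi)=\mu_1\sqrt{\frac{1-\pi}{\pi}}+\mu_0\sqrt{\frac{\pi}{1-\pi}},\qquad
\psi(\pi)=\sqrt{\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}} .
\]
Thus $V=\phi^2+\psi^2$.
The minimum of $\psi$ is $\sigma_+=\sigma_0+\sigma_1$, attained at $\sigma_1/\sigma_+$.
The semiparametric bound is $\sigma_+^2$, and $\sigma_+^2<V^\star$ because $\phi>0$.

\paragraph{The Confidence Radius.}
Fix $\gamma>0$ and put
\[
\delta=T^{-\gamma},\qquad \ell=\log(1/\delta),\qquad \eta=\sqrt{2\ell/T}.
\]
The normalized half-width of the shortest valid fixed-width interval centered at $\hat\tau_T$ is
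\[
r_T(\Alg,\nu)=\inf\{x\ge0:\ \PP_\nu(|\hat\tau_T-\tau|>x\eta)\le\delta\}.
\]
For the oracle that always plays $\pi^\star$, the moderate deviation principle for i.i.d.\ sums gives $r_T\to\sqrt{V^\star}$ \citep[Theorem~3.7.1]{DZ}.
To exclude designs that are tailored to one value of the ATE, we require the guarantee to hold near $\nu$ as well.
The \emph{confidence radius} of a design is
\[
r(\Alg,\nu)=\lim_{\rho\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\|\nu'-\nu\|\le\rho}r_T(\Alg,\nu'),
\]
where $\|\nu'-\nu\|$ is the larger of the two arms' total variation distances.

\paragraph{Notation.}
We write $N_t(a)$ for the number of times arm $a$ is drawn in rounds $1,\dots,t$.
Its empirical moments are $\hat\mu_t(a)$, $\hat\sigma_t^2(a)$ and $\hat m_t^2(a)$, taken to be zero if $N_t(a)=0$.
Constants may depend on $\nu$ and on the fixed parameters of the design, but not on $t$ or $T$.

\section{Algorithm}\label{sec:alg}

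This section describes \SteerMT, states its guarantees and the matching lower bounds, and compares them with earlier results.
All proofs are in the appendices.

\subsection{The \SteerMT{} Algorithm}

The algorithm alternates between tracking and steering.
A \emph{target rule} is a measurable map $p$ from $(\mu_0,\mu_1,\sigma_0,\sigma_1)$ to $[0,1]$ that is continuous and $(0,1)$-valued where all four arguments are positive.
In a \emph{tracking round}, we evaluate $p$ at the current empirical moments and clip the result to $[c_t,1-c_t]$.
Tracking the rule $m_1/(m_0+m_1)$ in every round is \ClipSMT.

After a stretch of tracking at an allocation near $p$, equation~\eqref{eq:split} shows that imbalance has added about $\phi(p)G$ to the error $M_t$, where $G=\sum\zeta_t$ is observed.
Suppose that $G>0$.
If we now make $\pi_t$ very small, the error moves with a very large variance, yet its downward steps stay bounded.
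It is therefore likely to fall by $\phi(p)G$ quickly, and with almost no overshoot.
Algorithm~\ref{alg:steer} does this with estimates in place of $\phi$ and $\tau$.

\begin{algorithm}[ht]
\caption{$\Steer(s,n,\lambda,G)$, which controls rounds $s+1,\dots,s+n$}\label{alg:steer}
\begin{algorithmic}
\STATE Set $\tilde\tau=\hat\mu_s(1)-\hat\mu_s(0)$, and let $\hat\phi$ be $\phi(\pi_s)$ computed from the means $\hat\mu_s(a)$
\STATE Set $D=\hat\phi\,G$ and $t=s+1$
\WHILE{$t\le s+n$ and $D\cdot\big(D+\sum_{i=s+1}^{t-1}(\xi_i-\tilde\tau)\big)>0$}
\STATE Play $\pi_t=\frac12t^{-\lambda}$ if $D>0$, and $\pi_t=1-\frac12t^{-\lambda}$ if $D<0$; increase $t$ by one
\ENDWHILE
\STATE Play $\pi_t=\frac12$ in the remaining rounds up to $s+n$
\end{algorithmic}
\end{algorithm}

We call the rounds inside the loop \emph{extreme} and those after it \emph{balanced}.
Steering can fail, so when a very high confidence is required it should be reserved for unusually large imbalances.
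Algorithm~\ref{alg:main} sets the threshold through a parameter $\theta\in(0,\theta_0]$, where
\[
\theta_0=\min\Big\{1,\frac{\alpha}{2\gamma}\Big\}.
\]
The restriction $\theta\le\theta_0$ gives $\lambda\le\alpha$, so the design is $\alpha$-clipped.

\begin{algorithm}[ht]
\caption{\SteerMT}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, exponents $\alpha,\gamma$, target rule $p$, parameter $\theta\in(0,\theta_0]$
\STATE Set $n=\lceil T/\log T\rceil$, $s=T-n$ and $\lambda=2\gamma\theta$
\STATE Set $y=(1-\theta)\ell+2\log\log T$ and $B=\sqrt{2Ty}+y/\sqrt{c_T}$
\STATE Track $p$ in rounds $1,\dots,s$ and compute $G=\sum_{t\le s}\zeta_t$
\STATE If $|G|>B$, run $\Steer(s,n,\lambda,G)$; otherwise track $p$ until round $T$
\end{algorithmic}
\end{algorithm}

For a fixed confidence level we use a \emph{horizon-free} version, which runs in blocks $k=1,2,\dots$.
Block $k$ tracks the rule $\sigma_1/\sigma_+$ for $b_k=\lceil e^{\sqrt k}\rceil$ rounds.
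It then runs \Steer{} for $n_k=\lceil b_k/k\rceil$ rounds, with $\lambda=\alpha$ and with $G$ equal to the sum of $\zeta_t$ over the tracking rounds of that block.

\subsection{Understanding the Behavior of \SteerMT}

Our first result bounds the duration of steering and the error that it leaves.

\begin{lemma}\label{lem:steer}
Run $\Steer(s,n,\lambda,G)$ with $n\le s$, $\lambda\in(0,1)$ and an $\F_s$-measurable $G$.
Put $\underline\pi=\frac12(s+n)^{-\lambda}$ and assume $n\underline\pi\ge1$.
Let $J$ be the number of extreme rounds, and let
\[
S_j=M_{s+\min(j,J)}-M_s,\qquad h=|D|+n|\tilde\tau-\tau|+3 .
\]
Then:
\begin{enumerate}
\item[(i)] if $J<n$, then $|D+S_n|\le n|\tilde\tau-\tau|+3$;
\item[(ii)] $\E[\,|S_j|\mid\F_s]\le2h$ for every $j\le n$;
\item[(iii)] $\E[J\mid\F_s]\le(1+6/\min_a\sigma_a^2)\,h\sqrt{n\underline\pi}$.
\end{enumerate}
\end{lemma}

We say that steering \emph{fails} if $J=n$.
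In our applications $h$ is $\sqrt n$ up to logarithmic factors, so the failure probability is at most about $\sqrt{\underline\pi}$.
This tends to zero because the clipping sequence does, and we obtain the following limit.

\begin{theorem}\label{thm:clt}
For every $\alpha\in(0,1)$, the horizon-free version of \SteerMT{} is $\alpha$-clipped and satisfies, at every instance,
\[
\sqrt T(\hat\tau_T-\tau)\ \Longrightarrow\ \mathcal N\big(0,(\sigma_0+\sigma_1)^2\big).
\]
\end{theorem}

At every fixed confidence level, the resulting interval is asymptotically shorter than the oracle's by the factor $\sigma_+/\sqrt{V^\star}$, which can be arbitrarily small.
The estimator is still exactly unbiased and still obeys \eqref{eq:var}.
The excess variance is carried by events of vanishing probability.

When $\delta$ is smaller than the failure probability, failures must be accounted for.
Define
\begin{equation}\label{eq:w}
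H(u,\pi)=\sqrt{1-u}\,\phi(\pi)+\sqrt u\,\psi(\pi),\quad
F_\theta(\pi)=\max_{u\in[\theta,1]}H(u,\pi),\quad
w(\theta)=\min_{\pi\in(0,1)}F_\theta(\pi).
\end{equation}
To interpret these quantities, consider an event of probability $\delta$ made of an imbalance of probability $\delta^{1-u}$ and outcome noise of probability $\delta^u$.
It produces the error $\eta H(u,\pi)$.
Without steering every split $u$ is possible, and the worst one gives $\sqrt{V(\pi)}$.
If steering fails with probability $\delta^\theta$, we can afford to use it on all imbalances rarer than $\delta^{1-\theta}$.
This removes the splits with $u<\theta$.

\begin{lemma}\label{lem:upper}
For every target rule $p$ and every $\theta\in(0,\theta_0]$, Algorithm~\ref{alg:main} satisfies
\[
r(\SteerMT,\nu)\le F_\theta(p(\nu)).
\]
It calls \Steer{} with probability at most $2\delta^{1-\theta}/\log^2T$.
The rounds controlled by \Steer{} contribute $O(T^{1-\gamma(1-2\theta)}/\log^2T)$ to $\E\Reg_T$.
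\end{lemma}

\subsection{The Optimal Confidence Radius}

It remains to choose the target rule.
Let $\theta^\star=\psi^2(\pi^\star)/V^\star\in(0,1)$ be the share of the oracle variance that is due to outcome noise.

\begin{lemma}\label{lem:var}
For $\theta\in(0,1]$, the function $F_\theta$ has a unique minimizer $p_\theta$, which is continuous in the moments.
For some $\beta\in[0,1]$ depending on $\theta$ and $\nu$,
\begin{equation}\label{eq:partial}
p_\theta=\frac{\sqrt{\sigma_1^2+\beta\mu_1^2}}{\sqrt{\sigma_0^2+\beta\mu_0^2}+\sqrt{\sigma_1^2+\beta\mu_1^2}},
\end{equation}
with $\beta=1$ if $\theta\le\theta^\star$ and $\beta=0$ if $\theta=1$.
We have $w(\theta)=\sqrt{V^\star}$ for $\theta\le\theta^\star$, $w(\theta)\le F_\theta(\pi^\star)<\sqrt{V^\star}$ for $\theta>\theta^\star$, and $w(1)=\sigma_+$.
If $\theta<1$, there is a $u_\theta\in[\theta,1)$ with $\min_\pi H(u_\theta,\pi)=w(\theta)$.
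\end{lemma}

The rule \eqref{eq:partial} interpolates between the second moment tracking of \citet{NRS} and the standard deviation tracking of \citet{Cook}.
Our main result is that tracking it, with one opportunity to steer, is optimal among all clipped designs.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $\gamma>0$ and $\theta=\theta_0=\min\{1,\alpha/(2\gamma)\}$.
\begin{enumerate}
\item[(a)] With the target rule $p_\theta$, \SteerMT{} has confidence radius at most $w(\theta)$ at every instance.
\item[(b)] If $1/33\le\mu_1/\mu_0\le33$, every $\alpha$-clipped design has $r(\Alg,\nu)\ge w(\theta)$.
\item[(c)] With no condition on the means, every $\alpha$-clipped design has
\[
r(\Alg,\nu)\ge\max_{u\in[\theta,1]}\Big\{\sqrt{(1-u)(V^\star-\sigma_+^2)}+\sqrt u\,\sigma_+\Big\}.
\]
\end{enumerate}
\end{theorem}

The interval in (a) can be computed from the data.
If $\hat w$ is $w(\theta)$ evaluated at the empirical moments, the proof shows that $\hat\tau_T\pm(1+\varepsilon)\eta\hat w$ misses $\tau$ with probability $o(\delta)$ for each fixed $\varepsilon>0$.

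A lower bound that applies to all estimators cannot give (b), since other estimators reach $\sigma_+$.
Our proof uses two changes of measure.
The first biases the assignment coins, which shifts the mean of the aHT estimate.
Clipping limits how much of that shift can be hidden in rare events, so a constant fraction of the paths must display it.
The second change of measure moves the ATE in the opposite direction, in the way that is hardest to detect given the allocations used on those paths.

\begin{corollary}\label{cor:phase}
At every instance, the smallest confidence radius of an $\alpha$-clipped design equals $\sigma_0+\sigma_1$ if and only if $\gamma\le\alpha/2$.
It is strictly below the oracle's radius $\sqrt{V^\star}$ if $\gamma<\alpha/(2\theta^\star)$, and equals $\sqrt{V^\star}$ if $\gamma\ge\alpha V^\star/(2\sigma_+^2)$.
When $1/33\le\mu_1/\mu_0\le33$, it equals $\sqrt{V^\star}$ if and only if $\gamma\ge\alpha/(2\theta^\star)$.
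\end{corollary}

\subsection{The Price in Neyman Regret}

An experimenter may also want to keep the mean squared error small.
Part of the gain survives this requirement.

\begin{theorem}\label{thm:regret}
\begin{enumerate}
\item[(a)] Among $\alpha$-clipped designs with $\operatorname{Var}_\nu(\hat\tau_T)=O(1/T)$, all three parts of Theorem~\ref{thm:main} hold with $\theta=\min\{1/2,\alpha/(2\gamma)\}$.
\item[(b)] For $\theta\in(0,\theta_0]$, \SteerMT{} with the target rule $m_1/(m_0+m_1)$ agrees with \ClipSMT{} in all $T$ rounds with probability $1-o(1)$, and
\[
r(\SteerMT,\nu)\le F_\theta(\pi^\star),\qquad
\E\Reg_T=O\Big(\log T+\frac{T^{1-\gamma(1-2\theta)}}{\log^2T}\Big).
\]
\end{enumerate}
\end{theorem}

The design in (b) beats the oracle's radius at every instance with $\theta^\star<\theta$.
Its variance is asymptotically optimal if $\theta\le1/2$, and its expected regret is logarithmic if $\theta\le(\gamma-1)/(2\gamma)$.
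By contrast, a narrower normal limit as in Theorem~\ref{thm:clt} requires superlinear expected regret when $\alpha<1/2$; see Appendix~\ref{app:clipping}.

\subsection{Comparisons with Prior Work}

\paragraph{Comparison with \citet{NRS} and \citet{Noarov}.}
These works bound the rate at which the variance of aHT approaches the oracle's.
Our results are consistent with theirs, but go below the oracle itself in interval width, in the superpopulation model.
They also give the clipping exponent a second role.
In \citet{NRS} it controls the length of the initial learning period.
Here it determines the confidence levels at which minimizing the variance also minimizes the interval.

\paragraph{Comparison with Other Routes to Efficiency.}
\citet{Kato}, \citet{Cook} and \citet{OPT} remove the imbalance term in \eqref{eq:split} by changing the estimator.
Stratified and balanced designs remove it by correlating the assignments and weighting by their target probabilities, rather than their conditional ones \citep{Bai,LiSL}.
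Neither route is subject to \eqref{eq:var}.
Theorem~\ref{thm:clt} reaches the same limit law with the conditional weights and no adjustment.
We do not propose it as a replacement for AIPW, since our bound on the failure probability decays only like $T^{-\alpha/2}$.
It shows that $V^\star$ limits the second moment of aHT but not its limiting distribution.

\section{A Worked Example}

Let both arms be $\mathrm{Bernoulli}(0.9)$ and let $\alpha=1/3$.
Then $p_\theta=\frac12$, $\phi(\frac12)=1.8$, $\psi(\frac12)=0.6$ and $\theta^\star=0.1$.
Hence $w(\theta)=1.8\sqrt{1-\theta}+0.6\sqrt\theta$ for $\theta\ge0.1$.
The table evaluates our asymptotic formulas; it is not a simulation.

\begin{center}
\begin{tabular}{lccccc}
\hline
$\gamma$ & $\le1/6$ & $1/4$ & $1/3$ & $1$ & $\ge5/3$\\
\hline
Neyman oracle & 1.897 & 1.897 & 1.897 & 1.897 & 1.897\\
Best design with variance $O(1/T)$ & 1.697 & 1.697 & 1.697 & 1.888 & 1.897\\
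Best design & 0.600 & 1.529 & 1.697 & 1.888 & 1.897\\
\hline
\end{tabular}
\end{center}

On this instance a fair coin has zero Neyman regret, so the variance criterion leaves nothing to gain from adaptivity.
Nevertheless, adaptivity shortens the interval by a factor of more than three when $\gamma\le1/6$.
At $\gamma=4/3$ we have $\theta_0=1/8>\theta^\star$, so a strict, though very small, gain is possible with logarithmic expected regret.

\section{Conclusion}

We studied the shortest confidence interval that a clipped adaptive design can give the Horvitz--Thompson estimator.
Its width moves from the semiparametric value to the Neyman oracle's value as the required confidence grows, and the clipping exponent sets the location of both transitions.

We have not determined the exact radius in the intermediate regime when the means differ by more than a factor of $33$.
In that case parts (a) and (c) of Theorem~\ref{thm:main} need not match.
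We also leave open whether $w(\theta_0)$ can be attained without knowing the horizon.

\newpage
\appendix

\section{Analysis of \SteerMT}

\subsection{Preliminaries}

We use the inequality of \citet{Freedman} in the following form.
If a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $v$, then its final value $Z$ satisfies
\begin{equation}\label{eq:freedman}
\PP\big(|Z|>\sqrt{2vz}+bz\big)\le2e^{-z}\qquad(z>0).
\end{equation}
Every $\alpha$-clipped design satisfies
\begin{equation}\label{eq:crude}
|\xi_t-\tau|\le2/c_t,\qquad V(\pi_t)\le2/c_t,\qquad|\zeta_t|\le c_t^{-1/2}.
\end{equation}
Concentration of the empirical moments is provided by Lemma~\ref{lem:conc}, with the exponent $\kappa=(1-\alpha)/4$.

\subsection{Bounding the Confidence Radius (Lemma~\ref{lem:upper})}

Fix $\nu$, write $p=p(\nu)$, and let $\phi_p,\psi_p$ be the values of $\phi(p),\psi(p)$ at $\nu$.
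By a diagonal argument, the radius bound follows if we show that
\[
\PP_{\nu_T}(|M_T|>xT\eta)=o(\delta)
\]
for every $x>F_\theta(p)$ and every sequence $\nu_T\to\nu$.
Below, $\tau$ and $M_t$ refer to $\nu_T$.
We say that a statement holds \emph{typically} if it fails with probability $O(T^{-\gamma-3})$.
All $o(\cdot)$ and $O(\cdot)$ bounds in this proof are deterministic.
Note that $T\eta\asymp\sqrt{T\log T}$ and $B/(T\eta)\to\sqrt{1-\theta}$.

\paragraph{Step 1: the estimates.}
By Lemma~\ref{lem:conc}(ii), a union bound and continuity of the target rule, there is a sequence $\varepsilon_T\to0$ such that typically $|\pi_t-p|\le\varepsilon_T$ in every tracking round $t>T^{1/4}$.
Call a tracking round \emph{regular} if $t>T^{1/4}$ and $|\pi_t-p|\le\varepsilon_T$.
This property is $\F_{t-1}$-measurable.
By \eqref{eq:crude}, the rounds $t\le T^{1/4}$ contribute $O(T^{(1+\alpha)/4})=o(T\eta)$ to both $M_T$ and $G$.

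Lemma~\ref{lem:conc}(ii) now shows that typically $N_s(0)$ and $N_s(1)$ are both of order $T$.
Part (i) of that lemma then gives $|\tilde\tau-\tau|=O(\sqrt{\log T/T})$ typically.
The $\zeta_t$ have conditional variance one, so \eqref{eq:freedman} and \eqref{eq:crude} give
\begin{equation}\label{eq:trigger}
\PP(|G|>B)\le2e^{-y}=2\delta^{1-\theta}/\log^2T,
\end{equation}
and also $|G|=O(T\eta)$ typically.
Since typically $\hat\phi=\phi_p+o(1)$, the quantities in Lemma~\ref{lem:steer} typically satisfy
\begin{equation}\label{eq:typical}
D=\phi_pG+o(T\eta),\qquad n|\tilde\tau-\tau|=o(T\eta),\qquad h\le CT\eta .
\end{equation}

\paragraph{Step 2: the rounds that are not extreme.}
For fixed $\beta\in[0,1]$, put $Z_\beta=M_s-(1-\beta)\phi_pG$.
By \eqref{eq:split}, its increments are $(\phi(\pi_t)-(1-\beta)\phi_p)\zeta_t+U_t$.
On regular rounds they are bounded by a constant and have conditional variance $\beta^2\phi_p^2+\psi_p^2+o(1)$.
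Fix $\varepsilon>0$, and apply \eqref{eq:freedman} with $z=(1+\varepsilon)\ell$ to the sum over regular rounds.
Together with Step 1, this shows that with probability $1-o(\delta)$,
\begin{equation}\label{eq:Z}
|Z_\beta|\le(1+\varepsilon)\,T\eta\sqrt{\beta^2\phi_p^2+\psi_p^2}.
\end{equation}
The regular or balanced rounds after time $s$ have bounded increments, and there are at most $n$ of them.
By \eqref{eq:freedman}, they typically contribute $O(\sqrt{n\log T})=o(T\eta)$ to $M_T$.

\paragraph{Step 3: no steering, or successful steering.}
We work on the events above, with \eqref{eq:Z} imposed for $\beta=0$ and for
\[
\beta=\min\Big\{1,\ \sqrt{\tfrac{1-\theta}{\theta}}\,\frac{\psi_p}{\phi_p}\Big\}.
\]
If $|G|\le B$, then
\[
\frac{|M_T|}{T\eta}\le(1+\varepsilon)\Big[(1-\beta)\phi_p\sqrt{1-\theta}+\sqrt{\beta^2\phi_p^2+\psi_p^2}\Big]+o(1).
\]
If $\theta\le\psi_p^2/(\phi_p^2+\psi_p^2)$, then $\beta=1$ and the bracket equals $(\phi_p^2+\psi_p^2)^{1/2}$.
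Otherwise it equals $\sqrt{1-\theta}\,\phi_p+\sqrt\theta\,\psi_p$.
In both cases it is $F_\theta(p)$, because $H(\cdot,p)$ is concave with its maximum at $\psi_p^2/(\phi_p^2+\psi_p^2)$.

If $|G|>B$ and $J<n$, then \eqref{eq:typical} and Lemma~\ref{lem:steer}(i) give
\[
M_T=Z_0+(D+S_n)+o(T\eta)=Z_0+o(T\eta).
\]
Hence $|M_T|/(T\eta)\le(1+\varepsilon)\psi_p+o(1)$, and $\psi_p=H(1,p)\le F_\theta(p)$.
For small $\varepsilon$ and large $T$, both cases give $|M_T|\le xT\eta$.

\paragraph{Step 4: failure and regret.}
Lemma~\ref{lem:steer} applies for large $T$, with $\underline\pi=\frac12T^{-\lambda}=\frac12\delta^{2\theta}$.
On the $\F_s$-measurable event $\{|G|>B,\ h\le CT\eta\}$, part (iii) gives
\[
\E[J\mid\F_s]=O(T\delta^\theta),\qquad\text{so}\qquad\PP(J=n\mid\F_s)=O(\delta^\theta\log T).
\]
Multiplying by \eqref{eq:trigger}, we see that steering is attempted and fails with probability $O(\delta/\log T)$.
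This proves the radius bound.

On the same event, each extreme round has regret at most $2/\underline\pi$ and each balanced round has regret at most $4$.
The conditional expected regret of \Steer{} is therefore $O(T\delta^{-\theta})$.
By \eqref{eq:trigger}, this contributes $O(T\delta^{1-2\theta}/\log^2T)$ to $\E\Reg_T$.
By \eqref{eq:crude}, the event $h>CT\eta$ contributes $O(T^{1+\alpha}T^{-\gamma-3})$, which is of smaller order.
\qed

\medskip
Theorem~\ref{thm:main}(a) follows by taking $p=p_\theta$, which is a target rule by Lemma~\ref{lem:var}.

\subsection{Steering Phase (Lemma~\ref{lem:steer})}

Condition on $\F_s$.
If $D=0$, then $J=0$ and there is nothing to prove.
By symmetry between the arms, assume $D>0$.
In extreme rounds $\pi_t\le\frac12$, so $\xi_t\ge-2$ and $\xi_t-\tilde\tau\ge-3$.
The running value $D+\sum(\xi_i-\tilde\tau)$ is therefore at least $-3$ up to the end of the loop.
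If $J<n$, it ends in $[-3,0]$.
Replacing $\tilde\tau$ by $\tau$ proves (i), and also shows that $S_j\ge-h$ for all $j$.
Since $S_j$ has mean zero, $\E|S_j|=2\E S_j^-\le2h$, which is (ii).

For (iii), let $K=\sqrt{n/\underline\pi}\ge1/\underline\pi$, and let $J'$ be the minimum of $J$ and the first $j$ with $S_j\ge K$.
Extreme allocations lie in $[\underline\pi,2\underline\pi]$ because $n\le s$.
The increments are thus at most $2/\underline\pi\le2K$, so $S_{J'}\in[-h,3K]$.
As $\E S_{J'}=0$, we obtain
\[
\PP(S_{J'}\ge K)\le h/K,\qquad\E S_{J'}^2\le3hK .
\]
The second bound follows from $\E[(S_{J'}+h)(3K-S_{J'})]\ge0$.
Each extreme round has conditional variance at least $\sigma_1^2/(2\underline\pi)$, so $\E J'\le6hK\underline\pi/\sigma_1^2$.
Finally,
\[
\E J\le\E J'+n\,\PP(S_{J'}\ge K)\le(6/\sigma_1^2+1)\,h\sqrt{n\underline\pi},
\]
which is (iii).
\qed

\subsection{The Horizon-Free Design (Theorem~\ref{thm:clt})}

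Let $p=\sigma_1/\sigma_+$, and let $t_k$ be the last tracking round of block $k$.
Then $t_k\asymp\sqrt k\,b_k$ and $\log t_k\asymp\sqrt k$.
The tracking rounds form a deterministic set of density one.
We index the quantities in Lemma~\ref{lem:steer} by $k$; that lemma applies for all large $k$.

\paragraph{Only finitely many blocks fail.}
The bounds in this paragraph hold almost surely, with random constants.
By Lemma~\ref{lem:conc}(ii) and the Borel--Cantelli lemma, the empirical moments have error $O(t^{-\kappa})$.
The target rule is smooth near $\nu$.
Hence $\pi_t-p=O(t^{-\kappa})$ in tracking rounds, $\hat\phi_k-\phi(p)=O(t_k^{-\kappa})$, and $N_t(1)/t\to p$.
Lemma~\ref{lem:conc}(i) with $z=2\log t$ then gives
\[
|\tilde\tau_k-\tau|=O\big(\sqrt{\log t_k/t_k}\big)=O(b_k^{-1/2}),\qquad
n_k|\tilde\tau_k-\tau|=O(\sqrt{b_k}/k).
\]
Since $\E G_k^2=b_k$, Chebyshev's inequality and Borel--Cantelli give $|G_k|\le k\sqrt{b_k}$ for all large $k$.
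Thus $h_k=O(k\sqrt{b_k})$, and Lemma~\ref{lem:steer}(iii) yields
\[
\PP(J_k=n_k\mid\F_{t_k})=O\big(k^{3/2}t_k^{-\alpha/2}\big).
\]
These bounds are summable.
By the conditional Borel--Cantelli lemma, only finitely many blocks fail.
Write $S^{(k)}$ for the sum of $\xi_t-\tau$ over the extreme rounds of block $k$.
Lemma~\ref{lem:steer}(i) gives
\begin{equation}\label{eq:block}
|\phi(p)G_k+S^{(k)}|=O\big(t_k^{-\kappa}k\sqrt{b_k}+\sqrt{b_k}/k+1\big)=O(\sqrt{b_k}/k).
\end{equation}

\paragraph{The limit.}
Let $k(T)$ be the block containing $T$, and note that $b_{k(T)}=o(T)$.
Decompose
\[
M_T=\sum_{\substack{t\le T\\ \text{tracking}}}\big(\xi_t-\tau-\phi(p)\zeta_t\big)
+\sum_{\substack{t\le T\\ \text{balanced}}}(\xi_t-\tau)
+\sum_{k<k(T)}\big(\phi(p)G_k+S^{(k)}\big)+W_T,
\]
where $W_T$ is the part of $\phi(p)G_{k(T)}+S^{(k(T))}$ accumulated by time $T$.

The increments of the first sum have conditional variance $\psi^2(\pi_t)+(\phi(\pi_t)-\phi(p))^2$, which tends to $\sigma_+^2$ almost surely.
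They are bounded by a constant whenever $\pi_t$ is near $p$, so the conditional Lindeberg condition holds.
By the martingale central limit theorem \citep[Corollary~3.1]{HH}, this sum divided by $\sqrt T$ converges to $\mathcal N(0,\sigma_+^2)$.

The second sum has variance $o(T)$.
By \eqref{eq:block}, the third is almost surely
\[
O\Big(\sum_{k\le k(T)}e^{\sqrt k/2}/k\Big)=O\Big(\sqrt{b_{k(T)}}\Big)=o(\sqrt T).
\]
In $W_T$, the partial sum of the $\zeta_t$ has variance at most $b_{k(T)}$.
Moreover $h_k=O_{\PP}(\sqrt{b_k})$, so Lemma~\ref{lem:steer}(ii) and the conditional Markov inequality show that the steering part is $O_{\PP}(\sqrt{b_{k(T)}})$.
Hence $W_T=o_{\PP}(\sqrt T)$, which completes the proof.
\qed

\subsection{Bounding the Neyman Regret (Theorem~\ref{thm:regret})}

Algorithm~\ref{alg:main} agrees with pure tracking until it calls \Steer, and it never tracks afterwards.
Per-round regret is nonnegative, so its expected regret is at most that of pure tracking plus the contribution in Lemma~\ref{lem:upper}.

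For any target rule, Lemma~\ref{lem:conc}(ii) and \eqref{eq:crude} show that $\E V(\pi_t)$ is bounded under pure tracking.
For $\theta\le\frac12$ we therefore have $\E\Reg_T=O(T)$, which by \eqref{eq:var} is the variance constraint.
Lemma~\ref{lem:upper} with $p=p_\theta$ now gives the upper bound in (a).
The lower bounds are proved in Appendix~\ref{app:lower}.

For (b), it remains to check that \ClipSMT{} has logarithmic regret in expectation, since the bound of \citet{NRS} is stated in high probability.
Apply Lemma~\ref{lem:conc}(ii) at all times between $t/2$ and $t$.
For large $t$, outside an event of probability $O(t^{-3})$, the empirical moments are close to the true ones, $\pi_{t+1}$ is not clipped, and $N_t(a)\ge c't$ for both arms and a constant $c'>0$.
Let $R_{a,i}$ be the $i$th draw from arm $a$.
Outside the exceptional event,
\[
V(\pi_{t+1})-V^\star=\frac{(m_0+m_1)^2(\pi_{t+1}-\pi^\star)^2}{\pi_{t+1}(1-\pi_{t+1})}
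\le\frac C{t^2}\sum_a\max_{j\le t}\Big(\sum_{i\le j}(R_{a,i}^2-m_a^2)\Big)^2 .
\]
By Doob's inequality, the right side has expectation $O(1/t)$.
The exceptional event contributes $O(t^{\alpha-3})$.
Summing over $t$ gives $O(\log T)$.
\qed

\section{Lower Bounds}\label{app:lower}

Fix $\nu$, and let $\E_\pi$ denote expectation over a single round $(A,R)$ with allocation $\pi$.
For $v=(v_0,v_1)\in\mathbb R^2$, define
\begin{gather*}
s_v(A,R)=v_1A(R-\mu_1)-v_0(1-A)(R-\mu_0),\\
I_v(\pi)=\E_\pi s_v^2=\pi v_1^2\sigma_1^2+(1-\pi)v_0^2\sigma_0^2,\qquad
\Delta_v=\E_\pi[\xi s_v]=v_1\sigma_1^2+v_0\sigma_0^2 .
\end{gather*}
For large $T$, let $\nu^v$ be the instance whose arm $a$ has density $1-\eta s_v(a,\cdot)$ with respect to $\nu(a)$.
It converges to $\nu$, and its ATE is $\tau-\eta\Delta_v$.
Put $X=(\hat\tau_T-\tau)/\eta$, so that the normalized error under $\nu^v$ is $X+\Delta_v$.
Finally, let $\bar\pi=T^{-1}\sum_{t\le T}\pi_t$.

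\subsection{Two Changes of Measure}

\begin{lemma}\label{lem:tilt}
Let $u\in(0,1)$ and $w>0$, let $\mathcal V$ be a subspace of $\mathbb R^2$, and let $g:[0,1]\to[0,\infty)$ be continuous.
Let $e_\pi(A,R)$ be a jointly measurable function and put $d(\pi)=\E_\pi[e_\pi\xi]$.
Assume the following.
\begin{enumerate}
\item[(1)] For all $\pi\in(0,1)$ and $v\in\mathcal V$,
\[
\E_\pi e_\pi=0,\quad\E_\pi e_\pi^2=1,\quad\E_\pi[e_\pi s_v]=0,\quad d(\pi)\ge0,\quad|e_\pi|\le C/\sqrt{\pi(1-\pi)}.
\]
\item[(2)] For every $q\in[0,1]$, some $v\in\mathcal V$ has $I_v(q)\le u$ and $\Delta_v\ge g(q)$.
\item[(3)] Every finite sequence of allocations satisfies $\sqrt{1-u}\;T^{-1}\sum_td(\pi_t)+g(\bar\pi)\ge w$.
\end{enumerate}
Let $\Alg$ be $\alpha$-clipped.
If $u\ge\alpha/(2\gamma)$, or if $u\ge\frac12$ and $\operatorname{Var}_\nu(\hat\tau_T)=O(1/T)$, then $r(\Alg,\nu)\ge w$.
\end{lemma}

\begin{proof}
Suppose that $r(\Alg,\nu)<x<w$.
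For each fixed $v$ and all large $T$, we then have
\begin{equation}\label{eq:valid}
\PP_\nu(|X|>x)\le\delta,\qquad\PP_{\nu^v}(|X+\Delta_v|>x)\le\delta .
\end{equation}
Fix $\varepsilon>0$ with $(1-2\varepsilon)w-\varepsilon>x$.

\emph{Step 1: large errors carry little of the mean.}
Let $E=\{|X|>x\}$.
We claim that
\begin{equation}\label{eq:tailmean}
\E_\nu[\,|X|\mathbf 1_E]=O(\delta^{1-u}).
\end{equation}
Under the variance assumption, $\E_\nu X^2=O(1)$, and Cauchy--Schwarz gives the bound $O(\sqrt\delta)$.
This suffices when $u\ge\frac12$.

For the other case, put $z=\sqrt{c_T\ell/T}$, which is at most $c_T/2$ for large $T$.
Using \eqref{eq:crude} and $e^a\le1+a+a^2$ for $|a|\le1$, we get $\E_\nu e^{\pm zM_T}\le\exp(2z^2T/c_T)=e^{2\ell}$.
If $\PP_\nu(E)>0$, Jensen's inequality conditional on $E$ gives
\[
z\,\E_\nu[\,|M_T|\mathbf 1_E]\le\PP_\nu(E)\Big(2\ell+\log\frac2{\PP_\nu(E)}\Big)\le4\delta\ell
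\]
for large $T$.
Hence $\E_\nu[|X|\mathbf 1_E]\le3\delta/\sqrt{c_T}=O(\delta^{1-\alpha/(2\gamma)})$, which proves \eqref{eq:tailmean}.

\emph{Step 2: the first change of measure.}
Put $k=(1-\varepsilon)(1-u)$ and $\omega=(1-\varepsilon)\sqrt{1-u}\,\eta$.
Define $L_0=1$ and
\[
L_t=L_{t-1}\big(1+\omega_te_{\pi_t}(A_t,R_t)\big),\qquad
\omega_t=\omega\,\mathbf 1\Big\{\max_{j<t}L_j\le\delta^{-k}\Big\}.
\]
Since $\alpha<1$, we have $\omega|e_{\pi_t}|=O(\eta/\sqrt{c_T})=o(1)$ uniformly.
For large $T$, $L$ is therefore a positive $\PP_\nu$-martingale with $L_T\le2\delta^{-k}$.
Let $\Q$ have density $L_T$ with respect to $\PP_\nu$.

Under $\Q$, the increment of $\log L_t$ has conditional mean
\[
\E_{\pi_t}\big[(1+\omega_te_{\pi_t})\log(1+\omega_te_{\pi_t})\big]=(\tfrac12+o(1))\,\omega_t^2
\]
and conditional second moment $O(\omega^2)$.
The means sum to at most $(1-\varepsilon+o(1))k\ell$, and the second moments sum to $O(\ell)$.
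By Doob's inequality, $\Q(\max_t\log L_t>k\ell)=O(1/\ell)$.
Thus, with $\Q$-probability $1-o(1)$, we have $\omega_t=\omega$ in every round.

\emph{Step 3: a constant fraction of the paths have a large error.}
We have $\E_\Q[\xi_t-\tau\mid\F_{t-1}]=\omega_td(\pi_t)\ge0$.
By Step 2, assumption (3) and $g\ge0$, the variable $Y=X+g(\bar\pi)$ satisfies
\[
\E_\Q Y=\E_\Q\Big[\frac1T\sum_t\frac{\omega_t}{\eta}d(\pi_t)+g(\bar\pi)\Big]\ge(1-\varepsilon)w-o(1).
\]
On the other hand, on every path,
\[
Y\le(1-2\varepsilon)w+(x+\max g)\,\mathbf 1\{Y\ge(1-2\varepsilon)w\}+|X|\mathbf 1_E .
\]
By \eqref{eq:tailmean} and $L_T\le2\delta^{-k}$, the last term has $\Q$-expectation $O(\delta^{1-u-k})=o(1)$.
It follows that $\Q(Y\ge(1-2\varepsilon)w)$ is bounded away from zero.

\emph{Step 4: the second change of measure.}
Put $\varepsilon'=\varepsilon(1-u)/3$, so that $u+k=1-3\varepsilon'$.
By assumption (2), continuity and compactness of $[0,1]$, there is a finite set $\mathcal V_0\subset\mathcal V$ such that every $q$ has a $v\in\mathcal V_0$ with $I_v(q)<u+\varepsilon'$ and $\Delta_v>g(q)-\varepsilon$.
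Apply this with $q=\bar\pi$.
By Step 3, for some $v\in\mathcal V_0$, possibly depending on $T$, the event
\[
E'=\{X+\Delta_v>x,\ \ I_v(\bar\pi)<u+\varepsilon'\}
\]
has $\Q$-probability bounded away from zero.

The likelihood ratio of $\PP_{\nu^v}$ to $\PP_\nu$ is $\Lambda=\prod_t(1-\eta s_v(A_t,R_t))$.
Since $\E_\pi[e_\pi s_v]=0$, the score $s_v$ remains conditionally centered under $\Q$.
Each increment of $\log\Lambda$ therefore has conditional $\Q$-mean $-\frac12\eta^2I_v(\pi_t)+o(\eta^2)$ and conditional second moment $O(\eta^2)$.
As $I_v$ is affine, Chebyshev's inequality gives
\begin{equation}\label{eq:lan}
\log\Lambda=-\ell\,I_v(\bar\pi)+o_\Q(\ell),
\end{equation}
uniformly over $\mathcal V_0$.
Thus $\Lambda\ge\delta^{u+2\varepsilon'}$ on $E'$, outside an event of vanishing $\Q$-probability.
For a constant $c'>0$ and all large $T$, we conclude that
\[
\PP_{\nu^v}(E')=\E_\Q\Big[\frac{\Lambda}{L_T}\mathbf 1_{E'}\Big]\ge c'\delta^{u+2\varepsilon'+k}=c'\delta^{1-\varepsilon'} .
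\]
This contradicts \eqref{eq:valid}.
\end{proof}

\subsection{The Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:regret}}

Suppose first that $\theta<1$.
In the setting of either theorem, every $u\in[\theta,1)$ meets the final hypothesis of Lemma~\ref{lem:tilt}.

\paragraph{Part (b).}
Take $u=u_\theta$ from Lemma~\ref{lem:var}, $w=w(\theta)$, $\mathcal V=\mathbb R^2$ and $e_\pi=(A-\pi)/\sqrt{\pi(1-\pi)}$.
Assumption (1) holds with $d=\phi$.
Let $g(q)=\min\{\sqrt u\,\psi(q),w\}$, with $g(0)=g(1)=w$.
For $q\in(0,1)$, the choice
\[
v_1=\frac{\sqrt u}{q\,\psi(q)},\qquad v_0=\frac{\sqrt u}{(1-q)\psi(q)}
\]
gives $I_v(q)=u$ and $\Delta_v=\sqrt u\,\psi(q)$.
For $q=0$, take $v_0=0$ and $v_1$ large, and argue symmetrically for $q=1$.
This verifies (2).

For (3), differentiation gives
\[
\phi''(\pi)=\frac{3\mu_1(1-\pi)^2-(\mu_0+\mu_1)\pi(1-\pi)+3\mu_0\pi^2}{4\,(\pi(1-\pi))^{5/2}} .
\]
The numerator is nonnegative if $(\mu_0+\mu_1)^2\le36\mu_0\mu_1$, which holds when the means are within a factor of $33$.
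Jensen's inequality and Lemma~\ref{lem:var} then give
\[
\sqrt{1-u}\;\frac1T\sum_t\phi(\pi_t)+g(\bar\pi)\ge\min\{H(u_\theta,\bar\pi),w\}=w .
\]
This is the only use of the condition on the means.

\paragraph{Part (c).}
Let $v^\circ=(1/\sigma_0,1/\sigma_1)$, so that $I_{v^\circ}\equiv1$ and $\Delta_{v^\circ}=\sigma_+$.
For $u\in[\theta,1)$, take
\[
\mathcal V=\mathbb Rv^\circ,\qquad g\equiv\sqrt u\,\sigma_+,\qquad
e_\pi=\frac{\xi-\tau-\sigma_+s_{v^\circ}}{\sqrt{V(\pi)-\sigma_+^2}} .
\]
The function $e_\pi$ is the normalized residual of $\xi-\tau$ after projection on $s_{v^\circ}$.
It therefore has the moments required in (1), and
\[
d(\pi)=\sqrt{V(\pi)-\sigma_+^2}\ge\sqrt{V^\star-\sigma_+^2}.
\]
Its numerator is $O(1/(\pi(1-\pi)))$, while
$V(\pi)-\sigma_+^2\ge\phi^2(\pi)\ge\min_a\mu_a^2/(\pi(1-\pi))$.
This gives the required bound on $|e_\pi|$.
Assumption (2) holds with $v=\sqrt u\,v^\circ$, and (3) holds with $w=\sqrt{(1-u)(V^\star-\sigma_+^2)}+\sqrt u\,\sigma_+$.
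The endpoint $u=1$ follows by continuity.

\paragraph{The case $\theta=1$.}
Both parts now assert that $r(\Alg,\nu)\ge\sigma_+$, and the usual two-point argument applies.
Suppose $r(\Alg,\nu)<x<\sqrt u\,\sigma_+$ for some $u<1$.
One of the events $\{X\ge0\}$ and $\{X\le0\}$ has $\PP_\nu$-probability at least $\frac12$.
Take $v=\pm\sqrt u\,v^\circ$ with the corresponding sign, so that $|X+\Delta_v|>x$ on that event.
The expansion \eqref{eq:lan} also holds with $\PP_\nu$ in place of $\Q$.
The event thus has $\PP_{\nu^v}$-probability at least $\delta^{u+o(1)}$, contradicting \eqref{eq:valid}.
\qed

\subsection{The Phase Transitions (Corollary~\ref{cor:phase})}

The function of $u$ in Theorem~\ref{thm:main}(c) is strictly concave on $[0,1]$.
It attains its maximum $\sqrt{V^\star}$ at $u=\sigma_+^2/V^\star<1$, and equals $\sigma_+$ at $u=1$.
The lower bound in (c) therefore equals $\sigma_+$ if $\theta_0=1$, exceeds $\sigma_+$ if $\theta_0<1$, and equals $\sqrt{V^\star}$ if $\theta_0\le\sigma_+^2/V^\star$.
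Combining this with parts (a) and (b), and with the values of $w$ in Lemma~\ref{lem:var}, proves all the claims.
\qed

\section{Supporting Lemmas}

\subsection{Concentration Results}

\begin{lemma}\label{lem:conc}
Let $\kappa=(1-\alpha)/4$.
The following hold for every $\alpha$-clipped design, every instance and every $t\ge1$.
\begin{enumerate}
\item[(i)] For $z>0$, with probability at least $1-8te^{-2z}$, both $|\hat\mu_t(a)-\mu_a|$ and $|\hat m_t^2(a)-m_a^2|$ are at most $\sqrt{z/N_t(a)}$ for $a=0,1$.
\item[(ii)] With probability at least $1-Ce^{-t^\kappa}$, these four errors are at most $t^{-\kappa}$, and $|N_t(1)-\sum_{i\le t}\pi_i|\le t^{2/3}$. Here $C$ depends only on $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate in advance an i.i.d.\ sequence of outcomes for each arm.
Part (i) follows from Hoeffding's inequality for the first $j$ outcomes and a union bound over $j\le t$.

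In every round up to $t$, each arm is drawn with conditional probability at least $c_t$.
Hence $\E e^{-N_t(a)}\le e^{-tc_t/2}$, and Markov's inequality gives $\PP(N_t(a)\le tc_t/4)\le e^{-tc_t/4}$.
Since $tc_t/4=t^{4\kappa}/8$, the moment bounds in (ii) follow from (i) with $z=t^{2\kappa}/8$.
By the Azuma--Hoeffding inequality, the bound on the count fails with probability at most $2e^{-2t^{1/3}}$.
\end{proof}

\subsection{The Variational Problem (Lemma~\ref{lem:var})}

In the coordinate $z=\log(\pi/(1-\pi))$,
\[
\phi=\mu_1e^{-z/2}+\mu_0e^{z/2},\qquad
\psi^2=\sigma_0^2+\sigma_1^2+\sigma_1^2e^{-z}+\sigma_0^2e^{z}.
\]
Both expressions are strictly log-convex.
Hence $\phi$ and $\psi$ are strictly convex in $z$, and so are $H(u,\cdot)$ and $F_\theta$.
These functions tend to infinity as $|z|\to\infty$, locally uniformly in the moments.
Thus $F_\theta$ has a unique minimizer $p_\theta$, and both $p_\theta$ and $w(\theta)$ are continuous in the moments.

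The function $H$ is continuous, convex in $z$, and concave in $u$ on the compact interval $[\theta,1]$.
The minimax theorem \citep{Sion} gives a $u_\theta\in[\theta,1]$ with $\min_\pi H(u_\theta,\pi)=w(\theta)$.
Then $(u_\theta,p_\theta)$ is a saddle point.
For fixed $\pi$, $H(\cdot,\pi)$ is strictly concave on $[0,1]$, with maximum $\sqrt{V(\pi)}$ at $u=\psi^2(\pi)/V(\pi)<1$.
Therefore
\[
u_\theta=\max\{\theta,\ \psi^2(p_\theta)/V(p_\theta)\},
\]
which is less than one if $\theta<1$.

For $u\in(0,1]$, stationarity of $H(u,\cdot)$ at $\pi$ is equivalent to
\begin{equation}\label{eq:stationary}
(\psi^2)'(\pi)+\beta\,(\phi^2)'(\pi)=0,\qquad
\beta=\sqrt{\frac{1-u}u}\,\frac{\psi(\pi)}{\phi(\pi)} .
\end{equation}
At the saddle point, the formula for $u_\theta$ gives $\beta\in[0,1]$.
Since
\[
\psi^2(\pi)+\beta\phi^2(\pi)=\frac{\sigma_1^2+\beta\mu_1^2}{\pi}+\frac{\sigma_0^2+\beta\mu_0^2}{1-\pi}-\beta\tau^2,
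\]
equation \eqref{eq:stationary} yields \eqref{eq:partial}.

If $\theta=1$, then $F_\theta=\psi$, so $\beta=0$ and $w(1)=\sigma_+$.
If $\theta>\theta^\star$, the maximizer $\theta^\star$ of $H(\cdot,\pi^\star)$ lies outside $[\theta,1]$, so $F_\theta(\pi^\star)<\sqrt{V^\star}$.
Finally, let $\theta\le\theta^\star$.
At $(u,\pi)=(\theta^\star,\pi^\star)$, equation \eqref{eq:stationary} holds with $\beta=1$, because $V'(\pi^\star)=0$.
By convexity in $z$, $\pi^\star$ minimizes $H(\theta^\star,\cdot)$.
Thus
\[
w(\theta)\ge H(\theta^\star,\pi^\star)=\sqrt{V^\star}=F_\theta(\pi^\star),
\]
which gives $w(\theta)=\sqrt{V^\star}$, $p_\theta=\pi^\star$ and $\beta=1$.
\qed

\section{Discussion on Clipping Sequences}\label{app:clipping}

Theorem~\ref{thm:clt} relies on allocations that approach $0$ and $1$, and it gives no useful bound on the variance.
The next result shows that both features are unavoidable.
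It covers the recommended exponent $\alpha=1/3$, as well as every design whose allocations stay bounded away from $0$ and $1$.

\begin{proposition}
Suppose that for some $\alpha<1/2$ and all large $T$, a design has $\pi_t\in[c_T,1-c_T]$ for all $t\le T$.
If $\sqrt T(\hat\tau_T-\tau)\Rightarrow\mathcal N(0,V')$ with $V'<V^\star$, then $\E\Reg_T/T\to\infty$.
In particular, such a limit is impossible when the allocations stay in a fixed compact subset of $(0,1)$.
\end{proposition}

\begin{proof}
Let $T'$ be the first $t$ with $\sum_{i\le t}V(\pi_i)\ge TV^\star$.
This is a stopping time, and $T'\le T$.
The total conditional variance up to $T'$ is $TV^\star+O(T^\alpha)$, and the increments of $M$ are $O(T^\alpha)=o(\sqrt T)$.
By the martingale central limit theorem, $M_{T'}/\sqrt T\Rightarrow\mathcal N(0,V^\star)$.
Since $|M|$ is a submartingale, Fatou's lemma gives
\[
\liminf_T\E|M_T|/\sqrt T\ \ge\ \liminf_T\E|M_{T'}|/\sqrt T\ \ge\ \E|\mathcal N(0,V^\star)| .
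\]
Suppose that $\E\Reg_T/T$ is bounded along a subsequence.
By \eqref{eq:var}, $M_T/\sqrt T$ is then uniformly integrable along it.
Hence $\E|M_T|/\sqrt T\to\E|\mathcal N(0,V')|$ along that subsequence, which contradicts $V'<V^\star$.
\end{proof}

\end{document}
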